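\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}
\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\nA}{n_{\mathrm{AMP}}}
\newcommand{\nD}{n_{\mathrm{DAG}}}

\title{AMP Chain Graphs:\\ The Statistical Limits of Learning by Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decomposition algorithms learn a graphical model with the help of a separation tree, and small tree nodes are expected to make their tests more powerful. We determine, up to a logarithmic factor, what this is worth for deciding an adjacency in a Gaussian Andersson--Madigan--Perlman chain graph (AMP CG). The task is to distinguish a non-adjacent pair from a pair all of whose partial correlations have magnitude at least $\rho$. The error must be bounded uniformly, with no assumption on the strength of the other edges. Let $m$ be the size of the largest node containing the pair, and let $\kappa\ge2$ be the number of other variables in all such nodes together. For Bayesian networks, $O((m+\log\kappa)/\rho^2)$ samples suffice. For AMP CGs we prove, for \emph{every} separation tree and every $\rho\le1/2$, that $\Omega(\kappa/(\rho^2\log\kappa))$ samples are necessary and $O(\kappa/\rho^2)$ are sufficient. Thus the node size hardly matters, and the two model classes can differ exponentially. For each fixed $\rho\in(0,1)$ both ends are attained: the sample size is $\Theta(\kappa/\log\kappa)$ for nodes of three variables and $\Theta(\kappa)$ for a single node. The lower bound applies to all procedures. It persists under faithfulness and with exact knowledge of the augmented graph, and it extends to LWF chain graphs, marginal AMP chain graphs and ancestral graphs with undirected edges. We also treat recovery of the whole skeleton, and binary variables.
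\end{abstract}

\noindent\textbf{Keywords:} AMP chain graph, decomposition, separation tree, minimal separator, sample complexity, minimax testing, structural learning.

\section{Introduction}

A probabilistic graphical model encodes conditional independences by missing edges. Bayesian networks use directed acyclic graphs (DAGs) for this purpose. Chain graphs also admit undirected edges, so that symmetric and asymmetric relations can appear in one model. They can be read in several ways, among them the Lauritzen--Wermuth--Frydenberg (LWF) interpretation \citep{fry} and the Andersson--Madigan--Perlman (AMP) interpretation \citep{amp}. This paper is mainly about the second.

A constraint-based learner keeps an edge when it finds no set that separates its endpoints. The more candidate sets there are, and the larger they are, the more data this decision takes. Decomposition addresses the difficulty by first arranging the variables in a \emph{separation tree}. For DAGs, \citet{xie} proved that the search for a separator can then be confined to single nodes of the tree. \citet{mxg} carried the approach to LWF chain graphs, and \citet{jvj} to AMP CGs.

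Javidian et al.\ name higher statistical power as a main advantage of their algorithm, support this by simulations, and propose extending the method to marginal AMP chain graphs and ancestral graphs. They also give an example in which two vertices of one chain component have no separator inside any node. Their algorithm handles such pairs by a further search that is not confined to nodes. This leaves a basic question. Is that search an imperfection which a better procedure could avoid, or is the statistical benefit of small nodes lost when one passes from DAGs to chain graphs?

We show that in the worst case it is lost, apart from at most a logarithmic factor. Fix a pair $u,v$. Let $m$ be the size of the largest node containing both, and let $\kappa$ be the number of other variables in all such nodes together. Table~\ref{tab} gives the number of samples needed to detect a strong edge between $u$ and $v$ while controlling the probability of a false one.

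\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Nodes containing $u$ and $v$ & DAGs & AMP CGs\\
\midrule
arbitrary & $O(m+\log\kappa)$ & $\Omega(\kappa/\log\kappa)$ and $O(\kappa)$\\
three variables each & $O(\log\kappa)$ & $\Theta(\kappa/\log\kappa)$\\
a single node & $\Theta(\kappa)$ & $\Theta(\kappa)$\\
\bottomrule
\end{tabular}
\caption{Minimax sample size for one adjacency in a Gaussian model, at any fixed strength $\rho\in(0,1)$. The other edges may be arbitrarily weak.}\label{tab}
\end{table}

For example, take $p$ variables and a tree whose nodes are the triples $\{u,v,z\}$. Suppose that $u$ and $v$ have partial correlation at least $0.99$ given every set. If the true graph is known to be a DAG, $O(\log p)$ samples establish the edge. If it may be a chain graph, order $p/\log p$ samples can be required. The reason is that many common neighbors, each too weak to be classified, can jointly explain a strong dependence. In a DAG compatible with this tree, at most one of them can take part in the explanation.

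The paper makes four contributions.
\begin{enumerate}
\item For Gaussian AMP CGs and $\rho\le1/2$, we determine the sample size of adjacency testing up to a factor $\log\kappa$, for every separation tree (Sections~\ref{sec:main} and~\ref{sec:lower}). The lower bound also covers both extensions proposed by \citet{jvj}.
\item We show that neither bound can be improved as a function of $\kappa$ alone. In particular, for nodes of three variables and fixed $\rho$ we give a test that needs only $O(\kappa/\log\kappa)$ samples (Section~\ref{sec:sharp}).
\item For bounded node size, fixed $\rho\le1/2$ and $\log p\lesssim n\lesssim p/\log p$, we show that the best learner that controls false edges misses $p/n$ strong edges in the worst case, up to a factor $O(\log n)$. For DAGs it misses none with high probability (Section~\ref{sec:skel}).
\item We prove the same separation between DAGs and AMP CGs for binary variables, bounded node size and small $\rho$ (Section~\ref{sec:bin}).
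\end{enumerate}
All results concern sample size. We make no claim about running time.

\section{Basic Definitions and Concepts}

Let $V$ be a set of $p$ variables. A \emph{chain graph} $G$ on $V$ has directed and undirected edges and no partially directed cycle. Its \emph{chain components} are the connected components of its undirected part. We write $pa(v)$ for the parents of $v$ and $G_A$ for the subgraph induced by $A$. The set $An(A)$ is the smallest superset of $A$ closed under taking parents. The set $ant(A)$ is the smallest superset closed under taking parents and undirected neighbors.

The \emph{augmented graph} $G^a$ is the undirected graph that joins $x$ and $y$ if they are adjacent in $G$ or are the ends of a chain $x\to z\gets y$, $x\to z-y$ or $x\to z-z'\gets y$. Augmentation preserves the subgraph relation. The \emph{extended subgraph} $G[A]$ consists of $G_{An(A)}$ and of all chain components that meet $An(A)$, with their undirected edges.

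\begin{definition}[\citealp{amp}]\label{def:sep}
For disjoint $A,B,Z\subseteq V$, the set $Z$ \emph{$p$-separates} $A$ and $B$ if it separates them in $(G[A\cup B\cup Z])^a$. A distribution is \emph{Markov} to $G$ if $A\ci B\mid Z$ holds whenever $Z$ $p$-separates $A$ and $B$. It is \emph{faithful} to $G$ if it satisfies exactly these independences.
\end{definition}

Let $T$ be a tree whose nodes are subsets of $V$, such that the nodes containing any given variable form a nonempty subtree. Let $H$ be the undirected graph joining two variables when they share a node. Then $H$ is chordal, and each of its cliques lies in a node. We call $T$ a \emph{separation tree} for $G$, or $G$ \emph{compatible} with $T$, if $G^a\subseteq H$. Since $G[V]=G$, this is the usual requirement that the intersection of two neighboring nodes $p$-separates the remaining variables on its two sides.

Except in Section~\ref{sec:bin} and Appendix B, distributions are centered nonsingular Gaussians. We write $\rho_{uv\cdot Z}$ for a partial correlation and $\hat\rho_{uv\cdot Z}$ for its sample version from $n$ independent observations. The residual Gram matrix of $X_u,X_v$ given $X_Z$ is Wishart with $n-|Z|$ degrees of freedom, so chi-squared tail bounds give
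\begin{equation}\label{eq:conc}
\Pr\big(|\hat\rho_{uv\cdot Z}-\rho_{uv\cdot Z}|\ge t\big)\le Ce^{-cnt^2}\qquad(0<t\le1,\ |Z|\le n/2).
\end{equation}
Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

\begin{definition}
The pair $u,v$ is \emph{$\rho$-strong} if $|\rho_{uv\cdot Z}|\ge\rho$ for every $Z\subseteq V\setminus\{u,v\}$.
\end{definition}

This is a demanding notion of strength. A lower bound for detecting such pairs also holds for every less demanding notion.

\section{Testing an Adjacency Given a Separation Tree}\label{sec:main}

In the following problems $T$ and $\rho$ are given, and $\mathcal G$ is either the class of AMP CGs or the class of DAGs.

\begin{problem}[one adjacency]\label{p1}
Given a pair $u,v$ and $n$ independent observations from $P$, distinguish
\begin{itemize}
\item[$H_0$:] $P$ is Markov to some compatible $G\in\mathcal G$ in which $u$ and $v$ are non-adjacent;
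\item[$H_1$:] $P$ is Markov to some compatible $G\in\mathcal G$, and the pair $u,v$ is $\rho$-strong.
\end{itemize}
The probability of error must be at most $1/3$ for every $P$ in either hypothesis.
\end{problem}

\begin{problem}[skeleton]\label{p2}
Given $n$ observations from a distribution that is Markov to a compatible $G\in\mathcal G$, output as many $\rho$-strong pairs as possible. For every such $G$ and distribution, the probability that the output contains a pair non-adjacent in $G$ must be at most $1/3$.
\end{problem}

A pair that shares no node is non-adjacent in every compatible graph. So assume that $u$ and $v$ share a node, and put
\[
N=\bigcup\{B\setminus\{u,v\}: B\text{ is a node containing }u\text{ and }v\},\qquad \kappa=|N|.
\]
Let $m$ be the largest size of such a node $B$. Let $\nA$ and $\nD$ be the least $n$ for which Problem~\ref{p1} can be solved for the two classes.

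\subsection{Main Theorem: The Sample Size of an Adjacency}

\begin{theorem}\label{thm:main}
In the Gaussian case, for every separation tree, every pair with $\kappa\ge2$ and every $\rho\in(0,1)$,
\[
\frac{c\,(1-\rho)\,\kappa}{\rho^2\log\kappa}\ \le\ \nA\ \le\ \frac{C\kappa}{\rho^2},
\qquad\text{whereas}\qquad
\nD\le\frac{C(m+\log\kappa)}{\rho^2}.
\]
\end{theorem}

Informally, the tree lets a chain graph learner discard the variables outside $N$, and it does little else. For $\rho\le1/2$, merging all nodes that contain $u$ and $v$ into one changes $\nA$ by a factor $O(\log\kappa)$ at most. The substance of the theorem is the lower bound, which is proved in Section~\ref{sec:lower}. We first prove the upper bounds.

\subsection{Locating the Separators}

The set $N$ consists of the common neighbors of $u$ and $v$ in $H$. It separates $u$ from $v$ in the graph $H-uv$ obtained by deleting their edge. Indeed, a shortest path avoiding $N$ would have length at least three, and with the edge $uv$ it would form a chordless cycle of $H$. Hence $N$ is the unique minimal separator of $u$ and $v$ in $H-uv$.

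\begin{proposition}\label{prop:loc}
If $u$ and $v$ are non-adjacent in a compatible AMP CG $G$, then some subset of $N$ $p$-separates them.
\end{proposition}
\begin{proof}
Suppose first that $u$ and $v$ lie in the same chain component. Put $A=ant(\{u,v\})$ and $Z=N\cap A$. Neither $u$ nor $v$ has a child in $A$, since that would create a partially directed cycle. So augmentation of $G_A$ does not join them, and $(G_A)^a\subseteq H-uv$. Thus $Z$ separates them in $(G_A)^a$, which contains $(G[\{u,v\}\cup Z])^a$.

Otherwise we may assume $v\notin ant(\{u\})$. Let $\tau$ be the chain component of $v$. Put $A=ant(\{u\}\cup pa(v))$, which is disjoint from $\tau$, and $Z=N\cap A$. The graph $G[\{u,v\}\cup Z]$ is contained in the graph $G'$ formed by $G_A$, $G_\tau$ and the arrows into $v$. Every edge of $(G')^a$ between $A$ and $\tau$ has an end in $pa(v)$.

Take a path from $u$ to $v$ in $(G')^a$, and let $x$ be its last vertex before it first enters $\tau$. Then $x\in pa(v)$, so $x\ne u$. The segment from $u$ to $x$, followed by $v$, is a path in $H-uv$ with interior in $A$. It therefore meets $Z$, and so does the original path.
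\end{proof}

\begin{algorithm}[thresholding over a family $\mathcal Z$ of sets]\label{alg1}
Compute $\hat\rho_{uv\cdot Z}$ for all $Z\in\mathcal Z$. Return \textsc{adjacent} if all of them have magnitude at least $\rho/2$, and \textsc{non-adjacent} otherwise.
\end{algorithm}

\noindent\emph{Analysis of Algorithm~\ref{alg1}.} Suppose that under $H_0$ the family $\mathcal Z$ always contains a separator. By \eqref{eq:conc} and a union bound, the algorithm solves Problem~\ref{p1} once
\[
n\ge2\max_{Z\in\mathcal Z}|Z|\qquad\text{and}\qquad n\ge C\rho^{-2}\log(2|\mathcal Z|).
\]
For AMP CGs, Proposition~\ref{prop:loc} lets us take all $2^\kappa$ subsets of $N$.

For DAGs we use Theorem~1 of \citet{xie}: if non-adjacent $u$ and $v$ share a node, then some node contains $u$, $v$ and a set that $d$-separates them. So we may take the complete subsets of $H_N$. They have size at most $m-2$, and a perfect elimination ordering shows that there are at most $\kappa2^m$ of them. This proves both upper bounds in Theorem~\ref{thm:main}.

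\section{The Lower Bound}\label{sec:lower}

\subsection{Graphs That the Tree Cannot Tell Apart}

\begin{example}\label{ex}
For a nonempty $S\subsetneq N$, let $G_S$ have the edges $u-i-v$ for $i\in S$ and $u\to i\gets v$ for $i\in N\setminus S$. Let $D$ be the DAG with $u\to v$ and with $u\to i\gets v$ for all $i\in N$. All other vertices are isolated. These graphs have the same augmented graph, with edges $uv$, $ui$ and $vi$ for $i\in N$. So they are all compatible with $T$.
\end{example}

Let $Y=(X_u,X_v)^\top$ have precision matrix $\Lambda_0$. Let
\begin{equation}\label{eq:model}
X_i=w_i^\top Y+\varepsilon_i\qquad(i\in N),
\end{equation}
where $w_i\in\R^2$. The errors $\varepsilon_i$ and all remaining variables are independent standard normals, independent of $Y$. The precision matrix of $Y$ given $X_Z$ is
\begin{equation}\label{eq:Lambda}
\Lambda(Z)=\Lambda_0+\sum_{i\in Z\cap N}w_iw_i^\top,
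\qquad\text{and}\qquad
\rho_{uv\cdot Z}=\frac{-\Lambda(Z)_{uv}}{\sqrt{\Lambda(Z)_{uu}\Lambda(Z)_{vv}}}.
\end{equation}
This distribution is always Markov to $D$. If $\Lambda(S)_{uv}=0$, it is also Markov to $G_S$. For then the density of $(Y,X_S)$ factorizes over the undirected edges of $G_S$, and so the marginal on each extended subgraph factorizes over the cliques of its augmented graph.

We shall draw the $w_i$ from two priors. Under the first, a set $S$ with $\Lambda(S)_{uv}=0$ exists. Under the second, no set comes close.

\subsection{Two Lattice Priors}

Define the entire function
\[
\phi(x)=\frac38\left(\frac{\sin(\pi x/4)}{\pi x/4}\right)^4 .
\]
On $\R$ it is a probability density with second moment $12/\pi^2<5/4$. The inequality $|\sin z/z|\le e^{|\mathrm{Im}\,z|}\min(1,1/|\mathrm{Re}\,z|)$ gives, for real $x$ and $y$,
\begin{equation}\label{eq:phi}
|\phi(x+\ii y)|\le\frac{Ce^{\pi|y|}}{(1+|x|)^4},\qquad \int_\R|\phi(x+\ii y)|\,dx\le2e^{\pi|y|}.
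\end{equation}
Shifting the contour to infinity shows that $\int\phi(x)e^{-2\pi\ii lx}dx=0$ for every integer $l\ne0$. By Poisson summation,
\[
\nu_0=\sum_{x\in\mathbb Z}\phi(x)\delta_x
\qquad\text{and}\qquad
\nu_{1/2}=\sum_{x\in\mathbb Z+1/2}\phi(x)\delta_x
\]
are therefore probability measures. With $\xi^+=\max(\xi,0)$, direct evaluation gives
\begin{equation}\label{eq:numbers}
\E_{\nu_0}\xi^2=\frac{12}{\pi^2},\qquad
\E_{\nu_0}\xi^+=\frac{36}{\pi^4}\sum_{j\ge1\text{ odd}}j^{-3}=0.388\ldots,\qquad
\sum_{x\in\{\frac12,\frac32,\frac52\}}x\phi(x)=0.427\ldots
\end{equation}
The two measures have disjoint supports and different values of $\E\xi^+$. The next lemma shows that noisy observations nevertheless confuse them.

\begin{lemma}\label{lem:lattice}
Let $(L_\xi)_{\xi\in\R}$ be probability densities on a common space, and let $y\ge1$. Suppose that, for each $\omega$, the function $\xi\mapsto L_\xi(\omega)$ is holomorphic near the strip $|\mathrm{Im}\,\xi|\le y$ and bounded on it. Suppose also that $|L_{\xi\pm\ii y}(\omega)|\le e^yL_\xi(\omega)$ for real $\xi$. Then the mixtures $\int L_\xi\,d\nu_0$ and $\int L_\xi\,d\nu_{1/2}$ have total variation distance at most $5e^{-2y}$.
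\end{lemma}
\begin{proof}
By Poisson summation, the difference of the two mixture densities at $\omega$ is
\[
2\sum_{l\text{ odd}}\int_\R\phi(\xi)L_\xi(\omega)e^{-2\pi\ii l\xi}\,d\xi .
\]
Move the $l$th integral to the line $\mathrm{Im}\,\xi=-y\,\mathrm{sign}(l)$, as \eqref{eq:phi} permits. Its modulus is then at most
\[
e^{y-2\pi|l|y}\int_\R|\phi(\xi+\ii y)|\,L_\xi(\omega)\,d\xi .
\]
Integrating over $\omega$ bounds the total variation distance by $\sum_{l\text{ odd}}2e^{(1+\pi-2\pi|l|)y}\le5e^{(1-\pi)y}\le5e^{-2y}$.
\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proposition}\label{prop:priors}
There are absolute constants $\kappa_0$ and $c$ such that, if $\kappa\ge\kappa_0$, $\rho\in(0,1)$ and $n\le c(1-\rho)\kappa/(\rho^2\log\kappa)$, then there are priors $\Pi_0,\Pi_1$ on distributions of the form \eqref{eq:model} with the following properties.
\begin{enumerate}
\item[(i)] Under $\Pi_0$, the distribution is Markov to some $G_S$ with $\kappa/5\le|S|\le\kappa/2$.
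\item[(ii)] Under $\Pi_1$, $\rho_{uv\cdot Z}>\rho$ for every $Z$.
\item[(iii)] The two resulting laws of $n$ observations have total variation distance at most $1/6$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use
\[
\Lambda_0=\begin{pmatrix}1&-\theta\\-\theta&1\end{pmatrix},\qquad w_i=\frac{a+\xi_ib}{\sqrt\kappa}.
\]
The number $\theta$ and the vectors $a,b\in\R^2$ are deterministic and are the same under both priors. The $\xi_i$ are independent, with law $\nu_0$ under one prior and $\nu_{1/2}$ under the other.

\emph{Step 1: indistinguishability.} The $n\times2$ matrix $\mathbf Y$ of observations of $Y$ has the same law under both priors. Given $\mathbf Y$, the data columns indexed by $N$ are independent. Each is a mixture over $\xi$ of the Gaussian densities $L_\xi$ with mean $\mathbf Y(a+\xi b)/\sqrt\kappa$ and identity covariance. These satisfy
\[
|L_{\xi\pm\ii y}|=L_\xi\exp\big(y^2\|\mathbf Yb\|^2/(2\kappa)\big).
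\]
So Lemma~\ref{lem:lattice} applies with $y=\log\kappa$ whenever $\|\mathbf Yb\|^2\le2\kappa/\log\kappa$. Sum its bound over the $\kappa$ columns, and apply Markov's inequality to $\|\mathbf Yb\|^2$. The total variation distance between the two laws of the data is at most
\begin{equation}\label{eq:tv}
\frac5\kappa+\frac{n\log\kappa}{2\kappa}\;b^\top\Lambda_0^{-1}b .
\end{equation}

\emph{Step 2: the case $\rho\le1/125$.} Put $\beta=125\rho\le1$, $a=(1,0)^\top$ and $b=(0,\beta)^\top$. For $x\in\{\frac12,\frac32,\frac52\}$ let $k_x=\lfloor0.99\,\phi(x)\kappa\rfloor$, and put $\theta=(\beta/\kappa)\sum_xxk_x$. By \eqref{eq:numbers}, $0.42\beta\le\theta\le0.43\beta$ for large $\kappa$. Here
\[
\Lambda(Z)_{uv}=-\theta+\frac\beta\kappa\sum_{i\in Z\cap N}\xi_i .
\]

For $\Pi_0$ use $\nu_{1/2}$, conditioned on each of the three values $x$ occurring at least $k_x$ times. Let $S$ contain exactly $k_x$ indices of each value. Then $\Lambda(S)_{uv}=0$, and $|S|/\kappa\to0.49\ldots$ as $\kappa\to\infty$.

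For $\Pi_1$ use $\nu_0$, conditioned on
\begin{equation}\label{eq:good}
\sum_i\xi_i^+\le0.4\kappa\qquad\text{and}\qquad\sum_i\xi_i^2\le2\kappa .
\end{equation}
For every $Z$ we then have $\Lambda(Z)_{uv}\le-0.02\beta$, $\Lambda(Z)_{uu}\le2$ and $\Lambda(Z)_{vv}\le3$. Hence $\rho_{uv\cdot Z}\ge0.02\beta/\sqrt6>\rho$. Also $b^\top\Lambda_0^{-1}b=\beta^2/(1-\theta^2)\le C\rho^2$.

\emph{Step 3: the case $\rho>1/125$.} Put
\[
\theta=\frac{1+\rho}2,\qquad k=\lfloor\kappa/4\rfloor,\qquad\alpha^2=\frac{\theta\kappa}k\le5,\qquad\Delta^2=\frac8{1-\theta}.
\]
Take $a=\alpha(1,1)^\top$ and $b=\alpha\Delta(1,-1)^\top$.

For $\Pi_0$ use $\nu_0$, which has mass $3/8$ at zero, conditioned on at least $k$ of the $\xi_i$ being zero. A set $S$ of $k$ such indices has $\Lambda(S)_{uv}=-\theta+k\alpha^2/\kappa=0$.

For $\Pi_1$ use $\nu_{1/2}$. Then $\Delta^2\xi_i^2\ge2/(1-\theta)$ for all $i$. So each matrix $M=w_iw_i^\top$ satisfies
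\[
\frac{-2M_{uv}}{M_{uu}+M_{vv}}=\frac{\Delta^2\xi_i^2-1}{\Delta^2\xi_i^2+1}\ge\theta .
\]
The inequality $-2M_{uv}\ge\theta(M_{uu}+M_{vv})$ holds for $\Lambda_0$ too, and it is preserved by addition. By \eqref{eq:Lambda} and the inequality of arithmetic and geometric means, $\rho_{uv\cdot Z}\ge\theta>\rho$ for every $Z$. Also $b^\top\Lambda_0^{-1}b=2\alpha^2\Delta^2/(1+\theta)\le C/(1-\rho)$.

\emph{Step 4: conclusion.} In both cases $b^\top\Lambda_0^{-1}b\le C\rho^2/(1-\rho)$. So \eqref{eq:tv} is at most $1/12$ for suitable $c$ and $\kappa_0$. The events on which we conditioned do not involve $\rho$, and their probabilities tend to one by the law of large numbers. For large $\kappa_0$, the conditioning therefore adds at most $1/12$ to the distance.
\end{proof}

By Proposition~\ref{prop:priors}, the two worst-case error probabilities of any test sum to at least $5/6$. This proves the lower bound of Theorem~\ref{thm:main} for $\kappa\ge\kappa_0$. For $2\le\kappa<\kappa_0$, compare independent standard normals with the distribution in which only $u$ and $v$ are correlated, with correlation $\rho$. The Kullback--Leibler divergence of the second from the first is $-\frac12\log(1-\rho^2)\le\rho^2/(1-\rho)$. Pinsker's inequality gives $\nA\ge c(1-\rho)/\rho^2$, which completes the proof of Theorem~\ref{thm:main}.

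\begin{remark}[faithfulness and further information]
For $\kappa\ge\kappa_0$, the lower bound holds even if the test need only be correct for distributions faithful to $D$ or to one of the graphs $G_S$ in (i). Faithful distributions are dense in each Gaussian AMP model \citep[Theorem~6.1]{lpm}, the acceptance probability of a test is continuous in the covariance matrix, and the inequality in (ii) is strict. So such a test is also correct on the supports of both priors.

These graphs share their augmented graph, and hence all Markov blankets. They share all adjacencies other than $uv$. They also agree on every statement $x\ci y\mid Z$ with $|Z|<\kappa/5$: two members of $N$ are separated exactly when $u,v\in Z$, and a separator of $u$ and $v$ in $G_S$ must contain $S$. Supplying all this information without error therefore does not weaken the bound.
\end{remark}

\begin{remark}[other classes of graphs]
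The graphs of Example~\ref{ex} are also LWF chain graphs, marginal AMP chain graphs \citep{mamp} and maximal ancestral graphs \citep{rs}, and they have the same separations under each reading. So the lower bound holds for these three classes.

For LWF chain graphs and maximal ancestral graphs the upper bound holds as well. There separation is read from the moral, respectively augmented, graph of an anterior set. A non-adjacent pair is separable, so it is not joined in that graph for $ant(\{u,v\})$. The first case in the proof of Proposition~\ref{prop:loc} then applies to every non-adjacent pair.
\end{remark}

\section{Both Bounds Are Attained}\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
Consider the Gaussian case with $\kappa\ge2$ and $\rho\in(0,1)$.
\begin{enumerate}
\item[(a)] If $m=3$ and $\rho\ge\kappa^{-1/100}$, then $\nA\le C\kappa/(\rho^2\log\kappa)$.
\item[(b)] For every tree, $\nA\ge\nD\ge m-2$.
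\end{enumerate}
Hence, for fixed $\rho$, $\nA=\Theta(\kappa/\log\kappa)$ when $m=3$, and $\nA=\Theta(\kappa)$ when $m=\kappa+2$.
\end{theorem}

The test behind (a) does not look for a separator. It estimates the vectors $w_i$ only as an unordered collection, which can be done below the noise level of any one of them. By \eqref{eq:Lambda}, this is enough to decide whether a separator exists.

\begin{proof}
For (a), see Appendix A. For (b), the first inequality holds because DAGs are AMP CGs. Let $\{u,v,1,\dots,k\}$ be a node, with $k=m-2$. Let $X_u,X_v$ have precision matrix with unit diagonal and off-diagonal entry $-\rho$. Let
\[
X_k=\sum_{j<k}\beta_jX_j+\gamma(X_u+X_v)+\varepsilon,
\]
where $\varepsilon$ and all remaining variables are independent standard normals.

If $\gamma=0$, the pair is $\rho$-strong, and $H_1$ holds. If $\gamma=\sqrt\rho$, then $u\ci v\mid\{1,\dots,k\}$. The distribution is then Markov to the compatible DAG that is complete on $1,\dots,k$ and has all these vertices as parents of $u$ and of $v$.

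Draw $\beta$ from $\mathcal N(0,t^2I)$. Given the other columns of the data, column $k$ is Gaussian with covariance $I+t^2\mathbf X\mathbf X^\top$, where $\mathbf X$ holds the observations of $X_1,\dots,X_{k-1}$. Only its mean depends on $\gamma$. If $n<k$, then $\mathbf X\mathbf X^\top$ is almost surely positive definite. So the total variation distance between the two cases tends to zero as $t\to\infty$, by dominated convergence.
\end{proof}

\section{Skeleton Recovery and Discrete Data}

\subsection{Recovering the Skeleton}\label{sec:skel}

\begin{theorem}\label{thm:skel}
Consider the Gaussian case with $p\ge3$ and $\rho\le1/2$, and put $s=n\rho^2$.
\begin{enumerate}
\item[(a)] Let all nodes of $T$ have at most $M$ variables, and let $s\ge C\log p$. There is a learner for AMP CGs that, with probability at least $1-1/p$, outputs no false edge and misses at most $CM^2p/s$ of the $\rho$-strong pairs. If $s\ge C(M+\log p)$, there is such a learner for DAGs that misses none.
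\item[(b)] If $2\le s\le cp/\log p$, there is a tree with nodes of at most three variables on which every solution of Problem~\ref{p2} for AMP CGs misses, for some distribution, at least $cp/(s\log s)$ of the $\rho$-strong pairs in expectation.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Every $\rho$-strong pair shares a node. Write $\kappa_{uv}$ for the value of $\kappa$ at an edge $uv$ of $H$. Run Algorithm~\ref{alg1} on the pairs with $\kappa_{uv}\le c_0s$, where $c_0$ is a small constant, and output those declared adjacent. By \eqref{eq:conc}, the probability of any error is at most $Cp^22^{c_0s}e^{-cs}\le1/p$.

The sum of all $\kappa_{uv}$ is three times the number of triangles in $H$. By a perfect elimination ordering, it is at most $3p\binom{M-1}2$. So at most $CM^2p/s$ pairs go untested. For DAGs, test every edge of $H$ with its family of at most $p2^M$ sets.

(b) Put $\kappa=\lceil C_0s\log s\rceil$, with $C_0$ large enough for Proposition~\ref{prop:priors} to apply. Form $r=\lfloor p/(\kappa+2)\rfloor\ge1$ disjoint groups of variables. In each group choose a pair $u_j,v_j$, and take as nodes the $\kappa$ triples containing it. Join the groups and any leftover singletons into one tree.

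Let the groups be independent, and draw the distribution of each independently from $\Pi_1$. Replacing $\Pi_1$ by $\Pi_0$ in group $j$ changes the law of the data by at most $1/6$ in total variation, and it makes $u_jv_j$ a false edge. So under the original prior this pair is output with probability at most $1/3+1/6$. The expected number of missed pairs is at least $r/2$.
\end{proof}

\subsection{Binary Variables}\label{sec:bin}

For binary variables we measure dependence in total variation, as in \citet{cdks}. Call the pair \emph{$\rho$-strong} if, for every $Z$, the marginal on $Z\cup\{u,v\}$ has total variation distance at least $\rho$ from every distribution satisfying $u\ci v\mid Z$. Problem~\ref{p1} is otherwise unchanged.

\begin{theorem}\label{thm:bin}
There are absolute constants $\kappa_0$ and $\rho_0>0$ such that, for binary variables, every separation tree, every pair with $\kappa\ge\kappa_0$ and every $0<\rho\le\rho_0$,
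\[
\frac{c\,\kappa}{\rho^2\log\kappa}\le\nA\le\frac{C2^m\kappa}{\rho^2},
\qquad\text{whereas}\qquad
\nD\le\frac{C(2^m+\log\kappa)}{\rho^2}.
\]
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\section{Related Work}

\subsection{Learning by Decomposition}
Separation trees were introduced for DAGs by \citet{xie}, and our bounds on $\nD$ from above are direct consequences of their localization theorem. Decomposition algorithms followed for LWF chain graphs \citep{mxg}, multivariate regression chain graphs \citep{jv}, AMP CGs \citep{jvj} and models with latent variables \citep{li}. Their correctness proofs assume exact independence information, as does the recent analysis of the number of tests by \citet{fzu}.

The example of \citet{jvj} shows that a separator need not fit into a node. This does not by itself limit statistical power, since the node marginals determine the joint distribution and can be combined in other ways. Theorem~\ref{thm:main} limits every way of using the data.

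\subsection{Sample Size and Uniform Guarantees}
Faithfulness alone does not permit uniformly consistent causal inference \citep{rssw}. High-dimensional guarantees therefore usually assume that all relevant nonzero partial correlations are large \citep{kb}, a condition that \citet{urby} showed to be restrictive. \citet{sz} obtain uniform guarantees while allowing weak edges. We allow them too. Our hard instances have many coefficients of order $\kappa^{-1/2}$ or smaller, so they do not conflict with guarantees under strong faithfulness. \citet{gwa} relate optimal learning of polyforests to optimal independence testing.

For a \emph{given} conditioning set and an \emph{unrestricted} covariance matrix, lower bounds linear in the dimension are known for partial correlations and related quantities \citep{eldan,wkr,kv}. Theorem~\ref{thm:sharp}(b) is a variant of these. The lower bound in Theorem~\ref{thm:main} has a different cause. The covariance matrix follows a known graph of treewidth two, and the difficulty lies in not knowing the separator.

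\subsection{Nonsmooth Functionals and Deconvolution}
The use of two priors that noise makes indistinguishable follows work on estimating $L_1$ norms \citep{lns,cl}. That Gaussian noise hides the coset of a lattice is familiar from \citet{mr}. A logarithmic saving from estimating an unordered collection was found for discrete distributions by \citet{vv}; see also \citet{hjw}. The imaginary-noise formula for the deconvolution kernel in Appendix A goes back to \citet{stef}. What is new here is the link between these problems and adjacency in a chain graph, and the resulting bounds for separation trees.

\section{Conclusion}

For a DAG, the number of samples needed to establish a strong edge is governed by the largest node containing its endpoints. For a Gaussian AMP CG it is governed, up to a logarithm, by the union of those nodes. The failure of localization observed by \citet{jvj} thus reflects a limit on all procedures, and more accurate recovery of the undirected independence graph cannot remove it.

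These are worst-case statements. They are consistent with good performance of decomposition in simulations on graphs of small degree. For trees between the two extremes of Theorem~\ref{thm:sharp}, we have not determined where $\nA$ lies between $\kappa/\log\kappa$ and $\kappa$. It would also be useful to have the corresponding result for an independence graph that has not been triangulated.

\section*{Appendix A. Proof of Theorem~\ref{thm:sharp}(a)}

For bounded $\kappa$ the claim follows from Theorem~\ref{thm:main}. So let $\kappa$ exceed a large absolute constant, and put $n=\lceil K\kappa/(\rho^2\log\kappa)\rceil$ with $K=2\cdot10^7$.

The nodes containing $u$ and $v$ form a subtree. Since $m=3$, the variables in $N$ are independent given $Y=(X_u,X_v)^\top$ under both hypotheses. Write $X_i=\sigma_i(w_i^\top Y+\varepsilon_i)$ with standard normal $\varepsilon_i$. Then \eqref{eq:Lambda} holds for $Z\subseteq N$.

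Let $W=\mathbf Y^\top\mathbf Y$. Let $\hat w_i$ be the least squares coefficient vector of $X_i$ on $Y$, divided by the residual standard deviation. Given $W$, the $\hat w_i$ are independent. The law $Q_{w_i}$ of $\hat w_i$ is that of
\[
(w_i+W^{-1/2}g)/s,\qquad g\sim\mathcal N(0,I_2),\quad(n-2)s^2\sim\chi^2_{n-2},
\]
with $g$ and $s$ independent.

Put $\delta=C_1\sqrt{(\log\kappa)/n}$. Call a parameter $(\Lambda_0,(w_i)_{i\in N})$ \emph{plausible} if the following hold.
\begin{enumerate}
\item[(P1)] $(1-\delta)\Lambda_0^{-1}\preceq W/n\preceq(1+\delta)\Lambda_0^{-1}$.
\item[(P2)] For each $i$ there is $s_i\in[1-\delta,1+\delta]$ with $\|W^{1/2}(s_i\hat w_i-w_i)\|\le\delta\sqrt n$.
\item[(P3)] $\big|\#\{i:\hat w_i\in A\}-\sum_iQ_{w_i}(A)\big|\le C_1\sqrt{\kappa\log\kappa}$ for each quadrant $A=(-\infty,t_1]\times(-\infty,t_2]$.
\end{enumerate}
For a large absolute constant $C_1$, the true parameter is plausible with probability at least $2/3$. Conditions (P1) and (P2) follow from Gaussian and chi-squared tail bounds. Condition (P3) follows from symmetrization and Hoeffding's inequality, because quadrants cut out at most $(\kappa+1)^2$ subsets of $\kappa$ points.

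\begin{algorithm}[nodes of three variables]
Return \textsc{non-adjacent} if some plausible parameter has $\Lambda(S)_{uv}=0$ for some $S\subseteq N$, and \textsc{adjacent} otherwise.
\end{algorithm}

Suppose that the true parameter is plausible. Under $H_0$ the answer is then correct by Proposition~\ref{prop:loc}. Under $H_1$ it is correct by the following deterministic lemma.

\begin{lemma}
If $(\Lambda_0,w)$ and $(\Lambda_0',w')$ are both plausible and $\Lambda(S)_{uv}=0$, then the primed parameter has $|\rho_{uv\cdot Z}|<\rho$ for some $Z\subseteq N$.
\end{lemma}
\begin{proof}
Positive rescalings of $X_u$ and $X_v$ preserve plausibility and partial correlations. So we may assume $\Lambda(S)=I$. It suffices to find $Z$ with $\|\Lambda'(Z)-I\|\le\rho/4$ in operator norm.

We have $\Lambda_0\preceq I$ and $\sum_{i\in S}\|w_i\|^2\le2$. Conditions (P1) and (P2) then give
\begin{equation}\label{eq:close}
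W^{-1}\preceq\frac2nI,\qquad\|\Lambda_0'-\Lambda_0\|\le C\delta,\qquad\|w_i'-w_i\|\le C\delta\quad(i\in S).
\end{equation}
Note that $\delta\le C\kappa^{-1/2}\log\kappa$.

\emph{Step 1: long vectors keep their indices.} Put $\gamma=\kappa^{-0.47}$. By the pigeonhole principle there is $r\in[\kappa^{-0.44},2\kappa^{-0.44}]$ such that the indices $i\in S$ with $r-\gamma<\|w_i\|\le r+\gamma$ contribute at most $4\kappa^{-0.03}$ to $\sum_{i\in S}\|w_i\|^2$. Let
\[
S_0=\{i\in S:\|w_i\|\le r-\gamma\},\qquad S_1=\{i\in S:\|w_i\|>r+\gamma\}.
\]
For $i\in S_1$, \eqref{eq:close} gives $\|w_i'-w_i\|\le C(\delta/r)\|w_i\|$ and $\|w_i'\|>r+\gamma/2$. Consequently
\begin{equation}\label{eq:long}
\Big\|\Lambda_0'+\sum_{i\in S_1}w_i'w_i'^\top+\sum_{i\in S_0}w_iw_i^\top-I\Big\|\le C\kappa^{-0.03}.
\end{equation}
It remains to replace the short vectors by primed vectors with indices outside $S_1$.

\emph{Step 2: the two collections agree at a fine scale.} Put $h=\rho/(100\sqrt\kappa)$, so that $r/h\le C\kappa^{0.07}$ and $h/\gamma\le\kappa^{-0.03}$. Define
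\[
\psi(x)=h^{-2}\phi(x_1/h)\phi(x_2/h),\qquad F(x)=\sum_{i\in N}\psi(w_i-x),\qquad F'(x)=\sum_{j\in N}\psi(w_j'-x).
\]
Here $\psi$ is a probability density with $\int\|x\|^2\psi(x)\,dx\le\frac52h^2$. Let $B$ be the disc $\|x\|\le r$. We claim that
\begin{equation}\label{eq:FF}
\int_B|F-F'|\le C\kappa^{0.73}.
\end{equation}

Let $k(x)=\E\,\psi(x+\ii W^{-1/2}g')$, where $g'$ is a standard normal vector independent of $g$. The vector $g+\ii g'$ is invariant in law under multiplication by unit complex numbers, and $\psi$ is entire. The mean value property therefore gives
\[
\E\,k(x+W^{-1/2}g)=\psi(x).
\]
By \eqref{eq:close} and the choice of $K$,
\[
\E\exp\big(\pi\|W^{-1/2}g'\|_1/h\big)\le4\exp\big(2\pi^2/(nh^2)\big)\le4\kappa^{0.01}.
\]
So \eqref{eq:phi} and Cauchy's estimates yield, for derivatives of order $|\alpha|\le2$,
\begin{equation}\label{eq:k}
|\partial^\alpha k(x)|\le C\kappa^{0.01}h^{-2-|\alpha|}(1+|x_1|/h)^{-4}(1+|x_2|/h)^{-4}.
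\end{equation}

Fix $x\in B$ and let $f(y)=k(y-x)$. Since $f(y)=\int\mathbf 1\{y_1\le t_1,\,y_2\le t_2\}\,\partial_1\partial_2f(t)\,dt$, condition (P3) for both parameters and \eqref{eq:k} give
\[
\Big|\sum_i\int f\,dQ_{w_i}-\sum_j\int f\,dQ_{w_j'}\Big|\le C\sqrt{\kappa\log\kappa}\;\kappa^{0.01}h^{-2}.
\]
Next, $|f(y/s)-f(y)|\le|\log s|\sup_z|z^\top\nabla f(z)|$ and $\E|\log s|\le C/\sqrt n$. By \eqref{eq:k}, for every $w\in\R^2$,
\[
\Big|\int f\,dQ_w-\psi(w-x)\Big|\le Cn^{-1/2}\kappa^{0.01}h^{-2}(1+r/h).
\]
Since $\kappa/\sqrt n\le\sqrt{\kappa\log\kappa}$, these two bounds give $|F(x)-F'(x)|\le C\kappa^{0.59}h^{-2}$. Integration over $B$ proves \eqref{eq:FF}.

\emph{Step 3: a fractional matching.} For $i\in S_0$ and $j\in N$ put
\[
\pi_{ij}=\int_B\frac{\psi(w_i-x)\,\psi(w_j'-x)}{\max(F(x),F'(x))}\,dx,\qquad p_i=\sum_j\pi_{ij},\qquad q_j=\sum_i\pi_{ij},
\]
with $0/0=0$. Then $p_i,q_j\in[0,1]$. From $\|w_i-w_j'\|^2\le2\|w_i-x\|^2+2\|w_j'-x\|^2$ we get
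\begin{equation}\label{eq:cost}
\sum_{i,j}\pi_{ij}\|w_i-w_j'\|^2\le10\kappa h^2=\rho^2/1000 .
\end{equation}
The Cauchy--Schwarz inequality and $\sum_{i\in S_0}\|w_i\|^2\le2$ now give
\begin{equation}\label{eq:frac}
\Big\|\sum_jq_jw_j'w_j'^\top-\sum_{i\in S_0}p_iw_iw_i^\top\Big\|\le2\sqrt{2\rho^2/1000}+\rho^2/1000\le\rho/10 .
\end{equation}

The deficit $1-p_i$ is the sum of two terms. The first is the mass of $\psi(w_i-\cdot)$ outside $B$, which is at most $C(h/\gamma)^2$ by Chebyshev's inequality. The second is $\int_B\psi(w_i-x)\,(1-F'/\max(F,F'))\,dx$, and its sum over $i$ is at most $\int_B|F-F'|$. Hence
\begin{equation}\label{eq:deficit}
\sum_{i\in S_0}(1-p_i)\|w_i\|^2\le C\kappa^{-0.06}+Cr^2\kappa^{0.73}\le C\kappa^{-0.06}.
\end{equation}

\emph{Step 4: rounding.} Let $J=\{j\in N\setminus S_1:\|w_j'\|\le2r\}$. If $\|w_j'\|>2r$, then $\|w_j'\|\le2\|w_j'-w_i\|$ for all $i\in S_0$. If $j\in S_1$, then $w_j'$ is at distance at least $\gamma/2$ from $B$, so $q_j\le C(h/\gamma)^2$. Moreover $\sum_{j\in S_1}\|w_j'\|^2\le C$. With \eqref{eq:cost}, these facts give
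\begin{equation}\label{eq:drop}
\sum_{j\notin J}q_j\|w_j'\|^2\le\rho^2/250+C\kappa^{-0.06}.
\end{equation}

Consider the vectors $t\in[0,1]^J$ with $\sum_{j\in J}t_jw_j'w_j'^\top=\sum_{j\in J}q_jw_j'w_j'^\top$. They form a nonempty polytope cut out of the cube by three linear equations. A vertex $t$ of it has at most three fractional coordinates. Discarding these changes the sum by at most $12r^2$ in norm.

Put $Z=S_1\cup\{j\in J:t_j=1\}$. By \eqref{eq:long}, \eqref{eq:frac}, \eqref{eq:deficit} and \eqref{eq:drop},
\[
\|\Lambda'(Z)-I\|\le\rho/10+\rho^2/250+C\kappa^{-0.03}\le\rho/4
\]
for large $\kappa$, because $\rho\ge\kappa^{-0.01}$.
\end{proof}

\section*{Appendix B. Proof of Theorem~\ref{thm:bin}}

\emph{Upper bounds.} The marginal on $N\cup\{u,v\}$ factorizes along the subtree of nodes containing $u$ and $v$. It is thus a Bayesian network with a known graph and at most $2^{m-1}(\kappa+2)$ conditional Bernoulli laws. Estimate each by the add-one rule.

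From $k$ observations, this rule has expected Kullback--Leibler loss at most $1/(k+1)$. If a parent configuration has probability $\pi$, its count $k$ satisfies $\pi\,\E(k+1)^{-1}\le1/(n+1)$. So the total expected loss is at most $2^{m-1}(\kappa+2)/(n+1)$. By Markov's and Pinsker's inequalities, $n\ge C2^m\kappa/\rho^2$ gives total variation error below $\rho/2$ with probability at least $2/3$.

Declare non-adjacency if, for some $Z\subseteq N$, the estimated marginal on $Z\cup\{u,v\}$ is at distance less than $\rho/2$ from conditional independence. This is correct by Proposition~\ref{prop:loc}.

For DAGs, apply the same rule to the sets $Z$ that lie in a node together with $u$ and $v$. At most $\kappa$ distinct such nodes are maximal under inclusion. Their empirical marginals are all within $\rho/2$ of the truth with probability at least $2/3$ once $n\ge C(2^m+\log\kappa)/\rho^2$.

\emph{Lower bound.} Let the variables take values $\pm1$, and let those outside $N\cup\{u,v\}$ be independent and uniform. For $0<\beta\le1$ put $a=\kappa^{-1/2}$ and $b_i=\beta\xi_i\kappa^{-1/2}$. Let
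\[
P(x_u,x_v)\propto e^{\theta x_ux_v},\qquad
P(x_i\mid x_u,x_v)=\frac{\exp\big(x_i(ax_u+b_ix_v)\big)}{2\cosh(ax_u+b_ix_v)},
\]
with the $X_i$, $i\in N$, conditionally independent. Given $X_Z$ for $Z\subseteq N$, the law of $(X_u,X_v)$ is proportional to $\exp(J_Zx_ux_v+f_ux_u+f_vx_v)$, where
\[
J_Z=\theta-\sum_{i\in Z}j(b_i),\quad j(b)=\frac12\log\frac{\cosh(a+b)}{\cosh(a-b)},\quad f_u=a\sum_{i\in Z}X_i,\quad f_v=\sum_{i\in Z}b_iX_i .
\]
The function $j$ is odd, $0\le j(b)\le ab$ for $b\ge0$, and $j(b)/(ab)\to1$ as $a,b\to0$.

Use the priors on $(\xi_i)$ and the integers $k_x$ from Step~2 of Proposition~\ref{prop:priors}. Put $\theta=\sum_xk_x\,j(\beta x\kappa^{-1/2})$. Again $0.42\beta\le\theta\le0.43\beta$ for large $\kappa$. Under $\Pi_0$ we have $J_S=0$. The law of $(X_u,X_v,X_S)$ then factorizes over the undirected edges of $G_S$, so $P$ is Markov to $G_S$.

Under $\Pi_1$, $P$ is Markov to $D$, and \eqref{eq:good} gives $0.02\beta\le J_Z\le2$ for all $Z$. Conditional independence and $|\E(X_i\mid X_u,X_v)|\le a+|b_i|$ give $\E(f_u^2+f_v^2)\le C$. So with probability at least $1/2$, all four entries of the conditional table of $(X_u,X_v)$ given $X_Z$ are at least $c$. The odds ratio of the table is $e^{4J_Z}$, so its determinant is then at least $c\beta$. Its largest singular value is at most one, so its $\ell_1$ distance from every matrix of rank at most one is at least $c\beta$.

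Summing over the values of $X_Z$ shows that the pair is $c\beta$-strong. We may thus take $\beta=C\rho$, which is at most one for $\rho\le\rho_0$.

Finally, $|\cosh(t+\ii\eta)|\ge\cosh t\cos\eta\ge e^{-\eta^2}\cosh t$ for real $t$ and $|\eta|\le1$. Given the observations of $X_u$ and $X_v$, the likelihood of one column therefore satisfies
\[
|L_{\xi\pm\ii y}|\le e^{n\beta^2y^2/\kappa}L_\xi\qquad(0\le y\le\log\kappa).
\]
If $n\le\kappa/(\beta^2\log\kappa)$, Lemma~\ref{lem:lattice} applies with $y=\log\kappa$. As in Proposition~\ref{prop:priors}, the two laws of the data are then within $1/6$ in total variation for large $\kappa$, and no test solves Problem~\ref{p1}.\qed

\end{document}
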